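# Escaping Saddle Points with Inexact Gradients and Exact Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** When function values are exact and gradients have relative error $\omega$, an approximate first-order critical point can be found at a cost independent of the dimension $n$. We show that this fails for second-order critical points, and we determine the price in high dimension. Consider functions with Lipschitz gradient and Hessian, worst-case gradient errors, and a small target accuracy $\epsilon$. Every randomized method needs $\Omega((1+n\omega^2)\epsilon^{-3/2})$ evaluations when $n$ is at least of order $\epsilon^{-3/2}\log n$. For $\omega\le 1/40$, we give a method that needs $\tilde O(n\omega^2\epsilon^{-3/2}+\omega^{-2}\epsilon^{-2})$ evaluations, which is optimal up to logarithms for large $n$. For $\omega\le1/2$, a second method needs $\tilde O((1+n\omega^2)\epsilon^{-2})$. Without function values, the cost is $\exp(\Omega(n\omega^2))$. Both methods use function values to convert a worst-case error into Gaussian noise.

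## 1 Introduction

This paper concerns the unconstrained problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x),\tag{1}$$

with $f$ twice differentiable and possibly nonconvex. Values of $f$ are exact. For a tolerance $\omega$ chosen by the user, an oracle supplies a vector $g(x,\omega)$ such that

$$\|g(x,\omega)-\nabla f(x)\|\le\omega\|g(x,\omega)\|.\tag{2}$$

In this model, Bonniot de Ruisselet and Orban (2019) show that adaptive regularization achieves $\|\nabla f(x)\|\le\epsilon$ in $O(\epsilon^{-2})$ iterations. Neither their bound nor their tolerances depend on $n$.

A small gradient may only indicate a saddle point. We therefore ask for a *second-order point*, that is,

$$\|\nabla f(x)\|\le\epsilon\quad\text{and}\quad\nabla^2f(x)\succeq-\sqrt{M\epsilon}\,I.\tag{3}$$

Here $L$ and $M$ are Lipschitz constants of the gradient and the Hessian, and $\Delta$ bounds the initial optimality gap. All our bounds are expressed through

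$$\kappa=L/\sqrt{M\epsilon},\qquad T=\Delta\sqrt M\,\epsilon^{-3/2},\qquad\text{so that}\quad\kappa T=L\Delta/\epsilon^2.$$

With exact gradients, (3) costs $\tilde O(\kappa T)$ evaluations, and $n$ enters only through logarithms (Jin et al., 2017). We determine how accurate the gradients must be for this to remain true, and what it costs when they are less accurate.

- If $\kappa$ and $T$ exceed an absolute constant and $n\gtrsim T\log n$, every randomized method with tolerances at least $\omega$ needs $\Omega((1+n\omega^2)T)$ evaluations. Theorem 3 also covers adaptively chosen tolerances with an arbitrary cost of accuracy.
- For $\omega\le1/40$, $\tilde O(n\omega^2T+\kappa T/\omega^2)$ evaluations suffice (Theorem 2). This matches the lower bound up to logarithms when $n\ge\kappa/\omega^4$.
- For $\omega\le1/2$, $\tilde O((1+n\omega^2)\kappa T)$ evaluations suffice (Theorem 1). With the lower bound, this places the threshold for nearly dimension-free complexity at $\omega\approx n^{-1/2}$.
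- Without function values, and for $\kappa$ and $T$ above an absolute constant, $\exp(\Omega(n\omega^2))$ evaluations are needed (Proposition 1).

When $n<\kappa/\omega^4$, a factor of up to $\tilde O(\kappa)$ remains between our bounds. The lower bounds concern worst-case errors, and not the random errors used in the experiments of Bonniot de Ruisselet and Orban.

Condition (2) goes back at least to Carter (1991). Bellavia et al. (2019) reach second-order points with inexact evaluations, but request Hessian approximations. With exact derivatives, the cost of (3) improves to $\tilde O(\epsilon^{-7/4})$ (Agarwal et al., 2017; Carmon et al., 2018). Discarding $g$ and using only values gives $\tilde O(n\epsilon^{-2})$ (Vlatakis-Gkaragkounis et al., 2019) or $\tilde O(n\epsilon^{-7/4})$ (Zhang and Gu, 2023). Theorem 2 improves on both of these in high dimension.

The closest works are those of Jin et al. (2018) and Yin et al. (2019). They study saddle points under worst-case absolute errors and obtain dimension-dependent accuracy requirements. Recent lower bounds for inexact derivatives include those of Vasin and Gasnikov (2026) for convex problems and of Shyam and Bullins (2026) for stochastic first-order stationarity. To our knowledge, the tradeoff between gradient accuracy and exact function values for (3) is new.

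Norms are Euclidean, and $c$, $C$ denote positive absolute constants that may change from line to line. The notation $\tilde O$ hides a fixed power of $\log(2n\kappa T/\tau)$, where $\tau\in(0,1)$ is the failure probability.

## 2 Background and Assumptions

### 2.1 Assumptions

**Assumption 1.** *The starting point satisfies $f(x_0)-\inf f\le\Delta$.*

**Assumption 2.** *The gradient of $f$ is $L$-Lipschitz and its Hessian is $M$-Lipschitz. The constants $L$, $M$ and $\Delta$ are known, and $\kappa,T\ge1$.*

**Assumption 3.** *A call at $(x,\omega)$, with $\omega\in[0,1]$, returns $f(x)$ and a vector satisfying (2). This vector may depend on $f$ and on the entire past, but not on future random draws.*

Arithmetic is exact and only calls are counted. A function value alone counts as a call with $\omega=1$.

Let $\delta=\sqrt{M\epsilon}$. Replacing $f(x)$ with $M^2\delta^{-3}f(\delta x/M)$ preserves (2). In all algorithms and proofs we may therefore take

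$$M=\epsilon=1,\qquad L=\kappa,\qquad\Delta=T.$$

### 2.2 Background on differences and sampling

With $H=\nabla^2f(x)$, Taylor's theorem gives

$$\begin{aligned}
|f(x+s)-f(x)-\nabla f(x)^Ts|&\le\tfrac12\kappa\|s\|^2,\\
\|\nabla f(x+s)-\nabla f(x)-Hs\|&\le\tfrac12\|s\|^2,\\
|f(x+s)-f(x)-\nabla f(x)^Ts-\tfrac12s^THs|&\le\tfrac16\|s\|^3.
\end{aligned}\tag{4}$$

Finite differences thus yield $\nabla f(x)^Tz$ or $z^THd$, to any prescribed accuracy, from at most four values of $f$. For $\omega\le1/2$, condition (2) implies

$$\|g\|\le2\|\nabla f\|,\qquad\|g-\nabla f\|\le2\omega\|\nabla f\|,\qquad g^T\nabla f\ge\tfrac12\|g\|^2.\tag{5}$$

Near a critical point, inexact gradients give inexact Hessian products.

**Lemma 1.** *Let $\|\nabla f(x)\|\le\eta$, $0<\omega\le1/2$ and $t=\sqrt{\omega\eta}>0$. Define $p(0,\omega)=0$ and, for $d\neq0$,*

$$p(d,\omega)=\frac{\|d\|}{t}\Big(g\big(x+td/\|d\|,\omega\big)-g(x,\omega)\Big).$$

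*Then $\|p(d,\omega)-Hd\|\le2\omega\|Hd\|+5\sqrt{\omega\eta}\,\|d\|$.*

*Proof.* Take $\|d\|=1$. By (4), $\|\nabla f(x+td)\|\le\eta+t\|Hd\|+t^2/2$. By (4) and (5), the error is at most

$$\frac t2+\frac{2\omega}t\Big(2\eta+t\|Hd\|+\frac{t^2}2\Big)\le2\omega\|Hd\|+5t.\qquad\square$$

The next lemma is our main tool. It replaces an arbitrary bounded error with Gaussian noise. Splitting a Gaussian into many pieces that are easy to sample is an idea from relative entropy coding (Flamich et al., 2020).

**Lemma 2.** *Let $a\in\mathbb R^n$ be such that $a^Tz$ can be computed, for any $z$ and to any accuracy, from four function values. Suppose that $\tilde a$ and $\alpha$ with $\|a-\tilde a\|\le\alpha$ are known. Given $\sigma>0$ and $\ell\ge1$, let $\nu=1+\alpha^2/\sigma^2$. Then $O(\nu(\ell+\log\nu)^2)$ function values suffice to draw a vector whose law is within $e^{-\ell}$ of $\mathcal N(a,\sigma^2I)$ in total variation.*

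*Proof.* Let $b=a-\tilde a$, $k=\lceil C(\ell+\log\nu)\rceil\ge2$ and $m=\lceil\nu k\rceil$. Put

$$P=\mathcal N(0,\sigma^2I/m),\qquad Q=\mathcal N(b/m,\sigma^2I/m).$$

Adding $m$ independent draws from $Q$ to $\tilde a$ gives the desired law, so it suffices to sample $Q$.

The density $dQ/dP$ is proportional to $e^{\chi(z)}$, where $\chi(z)=b^Tz/\sigma^2$. With $s=\|b\|^2/(m\sigma^2)\le1/k$, the law of $\chi$ is $\mathcal N(0,s)$ under $P$ and $\mathcal N(s,s)$ under $Q$.

Draw $z$ from $P$ and accept it with probability $\min(1,e^{\chi(z)-1})$. An accepted vector has density proportional to $\min(1,e^{1-\chi})$ with respect to $Q$. After normalization, this density is at least $1$ on $\{\chi\le1\}$. The distance to $Q$ is therefore at most $Q(\chi>1)\le e^{-k/8}$.

Each proposal is accepted with probability at least $1/(2e)>1/6$. Allow $k$ proposals, and return $0$ if all are rejected. This happens with probability at most $e^{-k/6}$. Computing $\chi$ to accuracy $e^{-k}$ alters each decision with probability at most $e^{-k}$.

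The total error is at most $m(e^{-k/8}+e^{-k/6}+ke^{-k})$, which is below $e^{-\ell}$ for large $C$. At most $4mk$ values are used. $\square$

## 3 Complete Algorithms

The outer loop alternates regularized gradient steps with a search for a further decrease $\vartheta$.

**Algorithm 3.1** Outer loop

**Require:** $x=x_0$, a tolerance $\omega_0\le1/2$, a threshold $\eta\in(0,1]$, and a search with its decrease $\vartheta$.

1. Compute $g=g(x,\omega_0)$. If $\|g\|>\eta/2$, replace $x$ with $x-g/(2\kappa)$ and repeat this step.
2. Run the search at $x$. If it returns $x^+$ with $f(x^+)\le f(x)-\vartheta$, replace $x$ with $x^+$ and go to step 1. Otherwise, return $x$.

We give two searches. Both use $\ell=\lceil C_0\log(2n\kappa T/\tau)\rceil$, where $C_0$ is a large absolute constant. The first simulates perturbed gradient descent.

**Algorithm 3.2** Search by noisy gradient steps

**Require:** $x$ and $\omega\le1/2$. Set $y_0=x$ and

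$$K=\lceil\kappa\ell\rceil+1,\qquad\varrho=\frac1{12\ell},\qquad\bar\xi=\frac\varrho{12\ell},\qquad\sigma=\frac{\bar\xi}{\sqrt{n\ell}},\qquad\vartheta=\frac{\varrho^2}{16\ell}.$$

For $j=0,\dots,K-1$:

1. Compute $g_j=g(y_j,\omega)$. Apply Lemma 2 with $a=\nabla f(y_j)$, $\tilde a=g_j$, $\alpha=\omega\|g_j\|$ and standard deviation $\sigma$. Write its output as $\nabla f(y_j)+\xi_j$.
2. Set $y_{j+1}=y_j-(\nabla f(y_j)+\xi_j)/\kappa$. If $f(y_{j+1})\le f(x)-\vartheta$, return $y_{j+1}$.

The second search applies shifted inverse iteration to $H=\nabla^2f(x)$. Its linear systems are solved with coarse gradients, and function values serve only to refine the residuals. Shifted inversion for negative curvature appears in Agarwal et al. (2017), and noisy power iterations are analyzed by Hardt and Price (2014).

**Algorithm 3.3** Search by inverse iteration

**Require:** $x$ with $\|\nabla f(x)\|\le\eta\le1/100$, and $0<\omega\le1/40$. Set

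$$\theta=\omega+\sqrt{\omega\eta},\qquad\sigma=\frac1{100\sqrt{n\ell}},\qquad\vartheta=\frac1{12}.$$

For each power of two $\mu\in[1,\kappa]$, in decreasing order, put $A=H+4\mu I$ and $z=0$, and repeat steps 1–3 $\ell$ times.

1. Set $r_0=z$. For $i=0,\dots,\ell-1$:

   (a) Start from $d=0$ and let $\tilde r=r_i-p(d,1/40)-4\mu d$. While $\|\tilde r\|>\|r_i\|/4$, add $\tilde r/(10\kappa)$ to $d$ and recompute $\tilde r$. Call the result $d_i$.

   (b) Apply Lemma 2 with $a=Ad_i$, $\tilde a=p(d_i,\omega)+4\mu d_i$, $\alpha=4\theta2^{-i}$ and standard deviation $2^{-i}\sigma$. Write its output as $Ad_i+\xi_i$.

   (c) Set $r_{i+1}=r_i-(Ad_i+\xi_i)$.

2. Replace $z$ with $\frac{10}3\mu\sum_id_i$.
3. If $\|z\|>1$, return whichever of $x\pm z/\|z\|$ has the smaller value of $f$.

A search that finishes without returning a point *reports failure*.

## 4 Convergence and Complexity Analysis

**Lemma 3.** *Algorithm 3.1 makes at most $T/\vartheta+1$ searches and takes at most $32\kappa T/\eta^2$ gradient steps. Every search starts at a point with $\|\nabla f(x)\|\le\eta$.*

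*Proof.* By (4) and (5), a gradient step lowers $f$ by at least $\|g\|^2/(8\kappa)\ge\eta^2/(32\kappa)$. Every search except the last lowers $f$ by at least $\vartheta$. At the end of step 1, $\|\nabla f(x)\|\le\frac32\|g\|\le\eta$. $\square$

Lemma 2 holds conditionally on everything that precedes its use, including the replies of the oracle. We can therefore couple a run with a sequence of independent centered Gaussian vectors having the prescribed variances.

Call a use of Lemma 2 *regular* if its error $\xi$ equals the corresponding Gaussian vector and $\|\xi\|$ is at most $\sqrt{n\ell}$ times the prescribed standard deviation. When the hypothesis of the lemma holds, a use is irregular with probability at most $e^{-\ell}+2ne^{-\ell/2}$. By Lemma 3, a run with either search makes $O(\kappa T\ell^4)$ uses. For large $C_0$, with probability at least $1-\tau/2$, every use whose hypothesis holds is regular.

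### 4.1 Noisy gradient steps

Once the errors are Gaussian, we can follow the coupling argument of Jin et al. (2017, 2021).

**Lemma 4.** *If all uses in Algorithm 3.2 are regular and it stops at $y_j$, then*

$$\sum_{i<j}\|\nabla f(y_i)\|^2\le2\kappa\big(f(x)-f(y_j)+\vartheta/6\big).\tag{6}$$

*If $\lambda_{\min}(\nabla^2f(x))<-1$, the probability that all uses are regular and the search reports failure is at most $4\varrho\kappa2^{-\ell}/\sigma$.*

*Proof.* The first inequality of (4) gives

$$f(y_{i+1})\le f(y_i)-\frac{\|\nabla f(y_i)\|^2}{2\kappa}+\frac{\|\xi_i\|^2}{2\kappa}.$$

Since $K/\kappa\le3\ell$ and $3\ell\bar\xi^2/2=\vartheta/6$, summation proves (6) for every index reached. Moreover,

$$\|y_j-x\|^2\le\frac{6\ell}\kappa\sum_{i<j}\|\nabla f(y_i)\|^2+2(3\ell\bar\xi)^2.$$

If the search reports failure, then $f(x)-f(y_j)<\vartheta$ for all $j\le K$. The right-hand side is then at most $14\ell\vartheta+\varrho^2/8=\varrho^2$. It remains to bound the probability that the recursion driven by the Gaussian vectors stays within $\varrho$ of $x$ for $K$ steps.

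Let $v$ be a unit eigenvector for $\lambda_{\min}(H)$, and let

$$\beta=\|I-H/\kappa\|=1-\lambda_{\min}(H)/\kappa\ge1+1/\kappa.$$

Fix all the noise except $v^T\xi_0$. Suppose that two values of $v^T\xi_0$, at distance $s$, both keep the recursion in the ball. The differences $e_j$ of the two trajectories satisfy $e_1=\pm sv/\kappa$ and

$$e_{j+1}=\big(I-(H+E_j)/\kappa\big)e_j,\qquad\|E_j\|\le\varrho.$$

Expanding the product and using $K\varrho/\kappa\le1/4$ gives

$$\|e_K-\beta^{K-1}e_1\|\le\big((\beta+\varrho/\kappa)^{K-1}-\beta^{K-1}\big)\|e_1\|\le\tfrac12\beta^{K-1}\|e_1\|.$$

Since $\|e_K\|\le2\varrho$ and $\beta^{K-1}\ge2^\ell$, we obtain $s\le4\varrho\kappa2^{-\ell}$. The density of $v^T\xi_0$ is at most $1/\sigma$, which proves the claim. $\square$

**Theorem 1.** *Let Assumptions 1–3 hold and let $\omega\le1/2$. Run Algorithm 3.1 with $\omega_0=\omega$, $\eta=1$ and Algorithm 3.2. With probability at least $1-\tau$, it returns a point satisfying (3) after $\tilde O(\kappa T)$ gradients of tolerance $\omega$ and $\tilde O((1+n\omega^2)\kappa T)$ function values.*

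*Proof.* By Lemmas 3 and 4 and a union bound over the searches, with probability at least $1-\tau$ all uses are regular and the output satisfies (3). The number of gradients is $O(\kappa T+KT/\vartheta)=\tilde O(\kappa T)$.

Sum (6) over all searches. The decreases of the successful searches add up to at most $T$, and the last search decreases $f$ by less than $\vartheta$. With (5), this gives $\sum\|g_j\|^2=O(\kappa T)$ over the whole run. One use of Lemma 2 costs $\tilde O(1+n\omega^2\|g_j\|^2)$ values, and the bound follows. $\square$

### 4.2 Inverse iteration

Fix a level $\mu$ of Algorithm 3.3 and suppose that $H\succeq-2\mu I$. Then $2\mu I\preceq A\preceq5\kappa I$, $\|Hd\|\le\|Ad\|$ and $\|d\|\le\|Ad\|/2$. Lemma 1 gives

$$\|p(d,\omega)+4\mu d-Ad\|\le\big(2\omega+\tfrac52\sqrt{\omega\eta}\big)\|Ad\|.\tag{7}$$

The factor on the right is at most $\frac52\theta$. At tolerance $1/40$ it is below $1/11$.

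**Lemma 5.** *If $H\succeq-2\mu I$, step 1(a) makes at most $160\kappa$ updates, and $\|r_i-Ad_i\|\le\frac38\|r_i\|$.*

*Proof.* Let $r=r_i-Ad$. By (7), $\|\tilde r-r\|\le\|r_i-r\|/11$, and hence

$$\|\tilde r-r\|\le(\|r_i\|+\|\tilde r\|)/10.$$

At termination, this gives $\|r\|\le(\frac14+\frac18)\|r_i\|$.

Before termination, it gives $\|\tilde r-r\|\le\|\tilde r\|/2$. An update then lowers $\frac12d^TAd-r_i^Td$ by at least

$$\frac{\|\tilde r\|^2}{20\kappa}-\frac{5\kappa\|\tilde r\|^2}{200\kappa^2}\ge\frac{\|r_i\|^2}{640\kappa}.$$

This quadratic starts at $0$ and is bounded below by $-\|r_i\|^2/4$. $\square$

**Lemma 6.** *Suppose that $H\succeq-2\mu I$. As long as the uses of Lemma 2 at level $\mu$ are regular, the next use satisfies its hypothesis, and any point returned lowers $f$ by at least $1/12$. If $\lambda_{\min}(H)\le-\mu$, the probability that all these uses are regular and the level returns no point is at most $11(0.9)^\ell/\sigma$.*

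*Proof.* Step 1 always starts with $\|z\|\le1$. Suppose that $\|r_i\|\le2^{-i}$. Lemma 5 gives $\|Ad_i\|\le\frac{11}82^{-i}$, so (7) justifies the value of $\alpha$. Regularity then gives

$$\|r_{i+1}\|\le\big(\tfrac38+\tfrac1{100}\big)2^{-i}\le2^{-i-1}.$$

Put $\zeta=\sum_i\xi_i$. Summing step 1(c) shows that step 2 produces

$$z^+=\tfrac{10}3\mu A^{-1}(z-\zeta-r_\ell),\qquad\|\zeta\|\le\tfrac1{50},\qquad\|r_\ell\|\le2^{-\ell}\le\tfrac1{100}.\tag{8}$$

In particular, $\|Az^+\|\le\frac72\mu$. If $\|z^+\|>1$, the unit vector $u=z^+/\|z^+\|$ has $u^TAu\le\frac72\mu$, and so $u^THu\le-1/2$. By (4), the mean of $f(x+u)$ and $f(x-u)$ is at most $f(x)-\frac14+\frac16=f(x)-\frac1{12}$.

Now let $v$ be a unit eigenvector for $\lambda_{\min}(H)\le-\mu$, and put

$$\beta=\frac{10\mu}{3(4\mu+\lambda_{\min}(H))}\ge\frac{10}9.$$

By (8), $v^Tz^+=\beta\,v^T(z-\zeta-r_\ell)$. Write $\zeta_0,\dots,\zeta_{\ell-1}$ for the noise vectors of the $\ell$ repetitions. The level starts from $z=0$. If it returns no point, it ends with $|v^Tz|\le1$, and therefore

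$$\Big|\sum_{j<\ell}\beta^{-j}v^T\zeta_j\Big|\le\beta^{-\ell}+10\cdot2^{-\ell}\le11(0.9)^\ell.$$

Under regularity, the sum equals a Gaussian variable with standard deviation at least $\sigma$. The probability bound follows. $\square$

**Theorem 2.** *Let Assumptions 1–3 hold, and let $0<\omega\le1/40$ and $0<\eta\le1/100$. Run Algorithm 3.1 with $\omega_0=1/40$ and Algorithm 3.3. With probability at least $1-\tau$, it returns a point satisfying (3) after*

- *$\tilde O(\kappa T/\eta^2)$ gradients of tolerance $1/40$,*
- *$\tilde O(T)$ gradients of tolerance $\omega$, and*
- *$\tilde O\big((1+n\omega(\omega+\eta))T\big)$ further function values.*

*With $\eta=\omega/3$, the total is $\tilde O(n\omega^2T+\kappa T/\omega^2)$.*

*Proof.* The first level has $\mu>\kappa/2$, so $H\succeq-2\mu I$. Outside the exceptional event of Lemma 6, a level that returns no point has $H\succeq-\mu I$. This is the hypothesis of the next level. After the last level, it gives $H\succeq-I$.

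There are at most $12T+1$ searches, each with at most $\ell$ levels. A union bound shows that, with probability at least $1-\tau$, all uses are regular and the output satisfies (3).

Steps 1(a)–(c) are executed $O(T\ell^3)$ times. By Lemma 5, each execution uses $O(\kappa)$ gradients of tolerance $1/40$ and two of tolerance $\omega$. By Lemma 2, it uses $\tilde O(1+n\theta^2)$ values. Finally, $\theta^2\le2\omega(\omega+\eta)$, and Lemma 3 counts the outer gradient steps. $\square$

## 5 Worst-Case Functions and Lower Bounds

Let a call at tolerance $\omega$ cost $\Gamma(\omega)$, where $\Gamma:[0,1]\to[1,\infty]$ is arbitrary except that $\Gamma(1)=1$. Define

$$W=\inf_{0\le\omega\le1}\big(\Gamma(\omega)+n\omega^2\big)\in[1,n+1].$$

We construct $\Omega(T)$ saddle points that must be escaped in turn, at an average cost $\Omega(W)$. Hiding a chain by a random rotation is a standard device (Carmon et al., 2020).

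The difficulty is that exact values necessarily reveal information on the current direction of negative curvature. They must reveal nothing on later directions until the current one has been found. We achieve this by making each direction visible only near its own saddle.

### 5.1 The function

Let $r=1/10$. Fix even $C^\infty$ functions $h$ and $\tilde h$ on $\mathbb R$ with the following properties.

- $h(y)=y^2/2$ for $|y|\le r$, and $h(y)=h(1)+(|y|-1)^2/2$ for $|y|\ge1-r$.
- The only critical point of $h$ in $(0,1)$ is a nondegenerate maximum.
- $\tilde h\le h$, with equality for $|y|\ge1/3$. Moreover $\tilde h''(0)<0$, and $\tilde h'<0$ on $(0,1)$.

To obtain them, place the maximum of $h$ in $(r,1/4)$ with $h(1/4)<0$. Then replace $h$ on $[0,1/3]$ by a decreasing function that lies below it. Thus $h$ has three wells, and $\tilde h$ has only the outer two.

Set $\phi(y)=h(y)-y^2/2$ and $\beta=\tilde h-h\le0$. The function $\phi$ vanishes on $[-r,r]$. The first three derivatives of $\phi$ and $\beta$ are bounded, and

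$$|\phi'(y)|+|\beta'(y)|\le C|y|.\tag{9}$$

Fix also a nonincreasing $C^\infty$ function $\psi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$.

Let $v_1,\dots,v_N$ be orthonormal, and write $y_j=v_j^Tx$. For $u\in\{-1,0,1\}^N$, let $p_u=\sum_ju_jv_j$. If $u$ has a zero entry, let $i=i(u)$ be the index of the first one, and define

$$z_u=x-p_u-y_iv_i,\qquad B_u(x)=\beta(y_i)\,\psi(\|z_u\|^2/r^2).$$

The function $B_u$ is supported in the cylinder $Z_u=\{|y_i|\le1/3,\ \|z_u\|\le r\}$. This cylinder lies within distance $0.35$ of $p_u$, so the cylinders are disjoint. Define

$$\Phi(x)=\sum_j\phi(y_j)+\sum_uB_u(x),\qquad F(x)=\tfrac12\|x\|^2+\psi\Big(\frac{\|x\|^2}{4R^2}\Big)\Phi(x),$$

where $R=\Lambda\sqrt N$ and $\Lambda\ge2$ is chosen below. All cylinders lie in $\{\|x\|<R\}$.

Differentiation gives $\nabla F(x)=ax+\sum_jb_jv_j$. Outside the cylinders,

$$a=1+\frac{\Phi(x)}{2R^2}\,\psi'\Big(\frac{\|x\|^2}{4R^2}\Big),\qquad b_j=\psi\Big(\frac{\|x\|^2}{4R^2}\Big)\phi'(y_j).\tag{10}$$

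In $Z_u$, with $\gamma=2r^{-2}\beta(y_i)\psi'(\|z_u\|^2/r^2)\in[0,C]$,

$$\begin{aligned}
a&=1+\gamma,\qquad b_j=\phi'(y_j)-\gamma u_j\quad(j\ne i),\\
b_i&=\phi'(y_i)+\beta'(y_i)\psi(\|z_u\|^2/r^2)-\gamma y_i.
\end{aligned}\tag{11}$$

Orthonormality and disjointness give $|\Phi|\le C\sqrt N(1+\|x\|)$ and $\|\nabla\Phi\|\le C\sqrt N$. They also bound the second and third derivatives of $\Phi$ by $C$ in operator norm. The $k$th derivative of the radial cutoff is $O(R^{-k})$.

It follows that $\|\nabla F(x)-x\|\le C\sqrt N$ and $a\ge1-C/\Lambda$, with $C$ independent of $\Lambda$. The second and third derivatives of $F$ are bounded by an absolute constant $C_1\ge1$. We fix the absolute constant $\Lambda$ so that

$$\|\nabla F(x)-x\|\le R/4\quad\text{and}\quad a\ge1/2\qquad\text{for all }x.\tag{12}$$

Integrating the first inequality along rays gives $F(0)-\inf F\le R^2/32$.

**Lemma 7.** *There is an absolute constant $c_0\in(0,r/2)$ with the following property. If $\|\nabla F(x)\|\le c_0$ and $\nabla^2F(x)\succeq-c_0I$, then $\|x-p_u\|\le c_0$ for some $u\in\{-1,1\}^N$. Moreover, every local minimizer of $F$ is global.*

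*Proof.* By compactness, we can choose $c_0$ so that $|h'|>c_0$ or $h''<-c_0$ at each $y$ with $r\le|y|\le1-r$. We require the same of $\tilde h$ on $|y|\le1-r$. By (12), $\|x\|<R$.

Suppose that $x\in Z_u$. On this cylinder,

$$F=\text{constant}+\tfrac12\|z_u\|^2+h(y_i)+\beta(y_i)\psi(\|z_u\|^2/r^2).$$

The component of $\nabla F$ orthogonal to $v_i$ is $(1+\gamma)z_u$, so $\|z_u\|\le c_0<r/2$. Along $v_i$, the function $F$ then equals $\tilde h(y_i)$ up to a constant. This contradicts the choice of $c_0$.

Hence $x$ lies outside all cylinders. Near $x$, we have $F=\frac12\|x_\perp\|^2+\sum_jh(y_j)$, where $x_\perp$ is the component orthogonal to all $v_j$. By the choice of $c_0$, each $y_j$ is within $r$ of some $u_j\in\{-1,0,1\}$. Consequently $\nabla F(x)=x-p_u$ and $\|x-p_u\|\le c_0$. If $u$ had a zero entry, $x$ would belong to $Z_u$.

Every local minimizer is thus a point $p_u$ with $u\in\{-1,1\}^N$. These points share the value $Nh(1)$, and $F$ attains its minimum. $\square$

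### 5.2 The oracle

Let $j$ be the largest index with $b_j\ne0$ in (10)–(11). The oracle returns

$$g(x,\omega)=\nabla F(x)-b_jv_j$$

if this vector satisfies (2). Otherwise, or if every $b_j$ vanishes, it returns $\nabla F(x)$. It is a fixed function of $(x,\omega)$, and it always satisfies (2).

Let $\Pi_t$ be the projection onto the orthogonal complement of $v_1,\dots,v_{t-1}$. Call $x$ *$t$-hidden* if $\|x\|\ge2R$, or if $|y_j|\le r$ for all $j>t$.

**Lemma 8.** *There is an absolute constant $c_1\in(0,1/3]$ such that the following holds whenever $t<N$ and $x$ is $t$-hidden.*

*(a) The reply $(F(x),g(x,\omega))$ is determined by $x$, $\omega$ and $v_1,\dots,v_{t+1}$.*

*(b) If also $|y_t|\le c_1\omega\|\Pi_tx\|$, it is determined by $x$, $\omega$, $v_1,\dots,v_{t-1}$ and the scalar $y_t$.*

*Proof.* If $\|x\|\ge2R$, the reply is $(\|x\|^2/2,x)$. Otherwise, $\phi(y_j)=\phi'(y_j)=0$ for $j>t$. In addition, $x\in Z_u$ forces $u_j=0$ for $j>t$, and hence $i(u)\le t+1$. All terms that can contribute involve only $v_1,\dots,v_{t+1}$. This proves (a).

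For (b), suppose that $x\in Z_u$ with $u_t\ne0$. Then $|y_t|\ge0.65$ and $\|\Pi_tx\|\le1.35$, which contradicts the hypothesis. Only cylinders with $u_j=0$ for all $j\ge t$ can therefore contain $x$.

For these cylinders, $i(u)\le t$ and $\|z_u\|^2=\|x-p_u\|^2-y_i^2$. The stated data thus determine $F(x)$, $a$ and $b_1,\dots,b_t$, while $b_j=0$ for $j>t$. If $b_t=0$, the claim follows.

If $b_t\neq0$, then (9)–(11) give $|b_t|\le C|y_t|$. By (12),

$$\|\nabla F(x)-b_tv_t\|\ge\|a\Pi_tx\|\ge\tfrac12\|\Pi_tx\|.$$

For $c_1\le1/(2C)$, the oracle drops $b_tv_t$ and returns $ax+\sum_{j<t}b_jv_j$. $\square$

### 5.3 The lower bounds

**Theorem 3.** *There are absolute constants $c$ and $C$ such that the following holds if $\kappa\ge C$, $T\ge C$ and $n\ge CT\log(2n)$. For every cost function $\Gamma$ and every randomized algorithm, there are a function and an oracle satisfying Assumptions 1–3 on which the algorithm returns a point satisfying (3), at total cost at most $cTW$, with probability at most $3/10$. Every local minimizer of this function is global.*

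*Proof.* We take $x_0=0$. Put $\lambda=C_1/c_0$ and $f(x)=\lambda^3F(x/\lambda)/C_1$. Then $\nabla f$ is $\lambda$-Lipschitz, $\nabla^2f$ is $1$-Lipschitz, and $f(0)-\inf f\le C_2N$ for an absolute constant $C_2$. A second-order point of $f$ yields a point satisfying the hypotheses of Lemma 7. We may therefore work with $F$.

Let $N=2S+1$ be the largest odd integer at most $T/C_2$. For large $C$, we have $S=\Omega(T)$ and $n\ge2N$. Choose $v_1,\dots,v_N$ uniformly among orthonormal families. Put $c_2=c_1^2/40$, and allow the algorithm a total cost of $c_2SW/2$. It then makes at most $Sn$ calls. We condition on its random draws, so that it is deterministic.

*An auxiliary run.* Divide the run into stages $t=1,3,\dots,2S-1$. In stage $t$, treat a call $(x,\omega)$ as follows.

- If $|y_t|\le c_1\omega\|\Pi_tx\|$, reply by the formula of Lemma 8(b).
- Otherwise, reply by the formula of Lemma 8(a) and end the stage.

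These formulas are used whether or not $x$ is $t$-hidden. The auxiliary run stops when the algorithm does, or when all $S$ stages have ended.

By Lemma 8, the true and auxiliary runs agree as long as each point is $t$-hidden for its stage $t$. By Lemma 7, a correct output is not $t$-hidden for any $t<N$. Success in the true run therefore implies one of two events in the auxiliary run:

- $E_1$: some call, or the output, is not $t$-hidden for its stage $t$;
- $E_2$: all $S$ stages end within the budget.

*The event $E_1$.* A point produced in stage $t$ depends only on $v_1,\dots,v_t$, as does the fact that it is produced in that stage. Given these vectors, each $v_j$ with $j>t$ is uniform on the unit sphere of a subspace of dimension at least $n/2$.

A coordinate of a uniform unit vector in $\mathbb R^d$ exceeds $s$ in absolute value with probability at most $2e^{-ds^2/2}$. For $\|x\|<2R$, this gives $\Pr(|y_j|>r)\le2e^{-cn/N}$. A union bound over points and indices yields

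$$\Pr(E_1)\le2N(Sn+1)e^{-cn/N}\le1/10$$

when $C$ is large.

*The cost of one stage.* Condition on $v_1,\dots,v_{t-1}$, which determine the run before stage $t$. The vector $v_t$ is uniform on the unit sphere of the range of $\Pi_t$, whose dimension is $d\ge n/2$. Until the stage ends, the replies depend on $v_t$ only through the numbers $v_t^Tx$.

Apply the Gram–Schmidt process to the successive vectors $\Pi_tx$. Insert a new direction whenever a vector is dependent on its predecessors, and complete the basis when the stage is over. This produces an orthonormal basis $q_1,\dots,q_d$ in which each $q_k$ is determined by $v_t^Tq_1,\dots,v_t^Tq_{k-1}$. By rotation invariance, $(v_t^Tq_k)_{k\le d}$ is uniform on the unit sphere of $\mathbb R^d$.

The squares of these coordinates are exchangeable with mean $1/d$. Their running averages form a reverse martingale. By Doob's maximal inequality, with probability at least $9/10$,

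$$\sum_{j\le\min(k,d)}(v_t^Tq_j)^2\le\frac{10k}d\qquad\text{for all }k\ge1.$$

On this event, the $k$th call of the stage has $|y_t|\le\sqrt{20k/n}\,\|\Pi_tx\|$. It can end the stage only if its tolerance satisfies $k\ge c_1^2n\omega^2/20$. The stage then costs at least

$$k-1+\Gamma(\omega)\ge\tfrac12\big(k+\Gamma(\omega)\big)\ge c_2W.$$

*The event $E_2$.* The expected number of stages that end at a cost below $c_2W$ is at most $S/10$. On $E_2$, there are at least $S/2$ such stages. Markov's inequality gives $\Pr(E_2)\le1/5$.

The success probability, averaged over the family and the random draws, is at most $3/10$. The same bound therefore holds for some fixed family. $\square$

**Corollary 1.** *Let the conditions of Theorem 3 hold and let $0<\omega\le1/40$. Let $Q$ be the least number of calls with which a randomized algorithm, restricted to tolerances at least $\omega$, achieves (3) with probability at least $2/3$ on every instance. Then*

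$$c(1+n\omega^2)T\ \le\ Q\ \le\ \tilde O\Big(T\min\big\{\kappa(1+n\omega^2),\ n\omega^2+\kappa\omega^{-2}\big\}\Big).$$

*If $n\ge\kappa\omega^{-4}$, then $Q$ is of order $n\omega^2\Delta\sqrt M\,\epsilon^{-3/2}$ up to logarithmic factors.*

*Proof.* Apply Theorem 3 with $\Gamma=1$ on $[\omega,1]$ and $\Gamma=\infty$ elsewhere, so that $W=1+n\omega^2$. The upper bounds are Theorems 1 and 2. $\square$

Two other cost functions show how accuracy should be allocated. Both statements assume the conditions of Theorem 3.

First, take $\Gamma=1$ on $[\omega,1]$ and $\Gamma=1+n\omega^2$ on $[0,\omega)$. A method that succeeds with probability at least $2/3$ then needs a budget of either $\Omega((1+n\omega^2)T)$ calls in all, or $\Omega(T)$ calls with tolerance below $\omega$. Conversely, apply Theorem 2 with $\eta=1/100$ and tolerance $\min(1/40,1/n)$. It makes $\tilde O(\kappa T)$ calls, of which only $\tilde O(T)$ are more accurate than $1/40$. This number of accurate gradients is optimal up to logarithms.

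Second, take $\Gamma(\omega)=\omega^{-q}$ with $q>0$ fixed and $n$ large. Theorems 1 and 3 show that the optimal cost is $n^{q/(q+2)}T$, up to a factor $\tilde O(\kappa)$. It is attained within that factor at $\omega=n^{-1/(q+2)}$.

Finally, function values are what make the dependence on $n\omega^2$ linear. The proof hides a single direction by concentration of measure, in the spirit of Jin et al. (2018).

**Proposition 1.** *Let $\kappa,T\ge C$ and $0<\omega\le1$. Consider a randomized algorithm that sees no function values and makes at most $k$ gradient calls, with tolerances at least $\omega$. On some instance, it achieves (3) with probability at most $2(k+1)e^{-cn\omega^2}$.*

*Proof.* Let $v$ be a uniform unit vector, let $y=v^Tx$, and put

$$F(x)=\tfrac12\|x\|^2-\tfrac12y^2+\tilde h(y),$$

rescaled as in Theorem 3. Then $\|\nabla F(x)-x\|\le C_3|y|$ for an absolute constant $C_3\ge2$. Let the oracle return $x$ when $|y|\le\omega\|x\|/C_3$, and the exact gradient otherwise.

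By the choice of $c_0$, a correct output has $|y|\ge1-r$ and $\|x-yv\|\le c_0$. In particular, $|y|>\|x\|/2$.

Now run the algorithm with every reply equal to $x$. Its calls and its output are then independent of $v$. Success in the true run requires one of these $k+1$ points to satisfy $|y|>\omega\|x\|/C_3$. Each does so with probability at most $2\exp(-n\omega^2/(2C_3^2))$. $\square$
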